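# Sharp Regret Bounds for Norm-Based Data Selection in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-aware filters such as NormSim rank image–text pairs using a teacher model and a proxy for the downstream covariance. In a linear model, Wang et al. (2024) bound the regret of such filters against the best subset in hindsight. Their bound is first order in the proxy error, the teacher error and the sampling error.

We prove a bound for the same vision–language rule that is **quadratic in all three errors**, plus a remainder that decays with the effective rank of the target. At large effective rank we identify the normalized regret as $c_\alpha(1-\cos\theta)$. Here $\theta$ is the angle between the scoring matrix and the target, and $c_\alpha$ is an explicit function of the selection ratio. No rule has a better worst-case constant. Every vision-only rule has the same leading-order regret as random selection. For well-conditioned targets of large rank, a recentering step removes the remainder. We also show that the earlier bound fails for subsets chosen from the data.

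## 1 Introduction

CLIP models are trained on filtered web data, and the filter strongly affects downstream accuracy. When examples of the downstream task are available, it is natural to favor pairs whose embeddings align with the downstream covariance. The $\mathrm{NormSim}_2$ filter of Wang et al. [1], which develops the variance alignment score [2], does this. We ask how much such a filter loses against the best subset in hindsight.

Existing theory builds on the closed form for linear contrastive learning of Nakada et al. [3] and takes three directions. Joshi et al. [4] select subsets that reproduce training on the full pool. Pareek, Oh and Du [5] show that teacher filtering improves subspace recovery when pairs are mismatched, and they observe that even mismatched pairs become informative once selected. Neither work compares with the best subset for a target. That comparison is the main theorem of [1, Theorem A.2], which is the closest earlier result.

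Selection is better understood when the value of a subset is the average of its members' values. For jointly Gaussian scores and values, the gain is the selection intensity times a correlation, as in the index theory of Smith and Hazel [6]. Coey and Hung [7] show that the regret of top-fraction selection is quadratic in the estimation error, a phenomenon related to fast rates under a margin condition [8]. The contrastive objective is not such an average. The student centers the selected data and truncates a singular value decomposition, and the best subset can exploit both operations.

**Our Contributions.** We control both operations uniformly over all subsets and obtain the following.

- **Second-order regret.** The proxy and teacher errors enter squared, and the sampling term decays as $1/N$, up to a logarithm, in place of $1/\sqrt N$. The teacher and proxy may depend on the pool (Theorem 4.2(a)).
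- **The leading term and its optimality.** We find the leading term for both rules of [1] (Theorem 4.2(b,c)). We match it with a lower bound for all selection rules (Theorem 4.3).
- **A consistent rule.** Recentering makes the regret vanish at fixed dimension (Theorem 4.4). The original rule can have positive limiting regret even with an exact teacher and proxy.
- **A correction.** The bound of [1] is vacuous for the exact teacher at large rank, and false for some other teachers (Proposition 4.5).

## 2 Problem Setup

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The singular values of $M$ are $\sigma_j(M)$, and $[M]_r$ is a rank-$r$ truncated SVD.

**Training and test data.** We use the model of [1]. The pool consists of $N$ i.i.d. image–text pairs
$$x=G_v^*z^v+\xi^v,\qquad y=G_l^*z^l+\xi^l .$$
The matrices $G_v^*,G_l^*\in\mathbb R^{d\times r}$ have orthonormal columns. The noises are $\mathcal N(0,I_d)$, independent of each other and of the latents. The latents are mean-zero unit vectors, and $\Sigma_{\rm train}=\mathbb E z^vz^{l\top}$ is diagonal. Their law is otherwise arbitrary. Test data follow the same model with diagonal cross-covariance $\Sigma_{\rm target}\ne0$. We take the diagonal entries of both matrices to be nonnegative. Remark A.9 treats general matrices.

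**Budget.** We select $n=\alpha N\ge2$ pairs, with $\alpha\in[\alpha_0,1-\alpha_0]$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\alpha_0$. Let $\varphi$ be the standard normal density and $t_\alpha$ its upper $\alpha$-quantile, and put
$$c_\alpha=\varphi(t_\alpha)/\alpha .$$

**Model and training.** Let $s_{ij}=x_i^\top G_vG_l^\top y_j$. On a subset $S$, the student minimizes
$$\frac{\sum_{i,j\in S}(s_{ij}-s_{ii})}{|S|(|S|-1)}+\frac\rho2\,\frac{|S|}{|S|-1}\|G_vG_l^\top\|_F^2$$
over $G_v,G_l\in\mathbb R^{d\times r}$. Completing the square, as in [3], gives
$$G_vG_l^\top=\rho^{-1}[\Gamma_S]_r,\qquad \Gamma_S=\frac1{|S|}\sum_{i\in S}x_iy_i^\top-\bar x_S\bar y_S^\top ,$$
where $\bar x_S,\bar y_S$ are the means over $S$.

**Goal and metric.** The test loss is the expected score of an independent pair minus that of a matched pair. It equals $-\rho^{-1}\|\Sigma_{\rm target}\|_FV(S)$, where
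$$V(S)=\langle T,[\Gamma_S]_r\rangle,\qquad T=G_v^*\Sigma_{\rm target}G_l^{*\top}/\|\Sigma_{\rm target}\|_F .$$
The regret $\Delta^\rho(S)$ is the excess test loss over the best subset. In [1] the best subset is supposed to be large. We build this in by comparing with all subsets of size at least $n$. The normalized regret is
$$\mathcal R(S)=\frac{\rho\,\Delta^\rho(S)}{\|\Sigma_{\rm target}\|_F}=\max_{|S'|\ge n}V(S')-V(S).$$

**Parameters.** Define
$$\kappa=\|T\|,\qquad \lambda=\max\{\|\mathbb Ez^vz^{v\top}\|,\|\mathbb Ez^lz^{l\top}\|\},$$
$$\eta=\kappa(\kappa+\sqrt\lambda),\qquad \nu=\sqrt{\frac{r(d+\log N)}N},\qquad \omega=\eta+\nu .$$
Thus $\kappa^{-2}$ and $\lambda^{-1}$ are effective ranks of the target and the pool. We always have $\eta\le2\kappa$. For flat spectra, $\kappa^2$, $\lambda$ and $\eta$ are all of order $1/r$. We assume $\nu\le1$ throughout.

## 3 Data Filtering Strategy

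### 3.1 NormSim and its existing guarantee

The learner has a teacher $\bar G_v,\bar G_l\in\mathbb R^{d\times r}$ and a proxy $\bar\Sigma$ for $\Sigma_{\rm target}$. Let $\bar T$ be the matrix $\bar G_v\bar\Sigma^\top\bar G_l^\top\neq0$ scaled to unit Frobenius norm. Define $\theta\in[0,\pi]$ by $\cos\theta=\langle T,\bar T\rangle$. Two rules are analyzed in [1]:

- $S_{\rm vl}$ keeps the $n$ pairs with the largest $x_i^\top\bar Ty_i$.
- $S_{\rm v}$ keeps the $n$ pairs with the largest $x_i^\top\bar G_v\bar\Sigma\bar G_v^\top x_i$.

The guarantee stated there is
$$\rho\Delta^\rho(S)\le \text{noise}+\|\bar\Sigma-\Sigma_{\rm target}\|\,\|\Sigma_S-\Sigma_{\rm best}\|_*+\begin{cases}\epsilon_{v*l},&S=S_{\rm vl},\\ \epsilon_v+\sqrt{1-\frac1n\sum_{i\in S}\langle z_i^v,z_i^l\rangle},&S=S_{\rm v}.\end{cases}\tag{1}$$
The noise term has order $\sqrt{d\log(dn)/n}$. The matrices $\Sigma_S$ and $\Sigma_{\rm best}$ are the averages of $z^vz^{l\top}$ over $S$ and over the subset whose latents best align with the target. The quantity $\epsilon_{v*l}$ is the largest nuclear norm of an $n$-subset average of $\bar G_v^\top xy^\top\bar G_l-z^vz^{l\top}$. The quantity $\epsilon_v$ is the same with $\bar G_v^\top xx^\top\bar G_v-z^vz^{v\top}$.

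### 3.2 Recentered NormSim

The student centers its data, but the scores above are not centered. We correct this by iteration. Start from $S_0=S_{\rm vl}$, and let $S_{j+1}$ consist of the $n$ pairs in the pool with the largest
$$(x_i-\bar x_{S_j})^\top\bar T\,(y_i-\bar y_{S_j}).$$
Output $S_{\rm rc}=S_k$ with $k=\lceil\log_2N\rceil$. Each round is one pass over the teacher embeddings.

## 4 Generalization Guarantees

Full proofs are in Appendix A. We first locate the best subset.

**Lemma 4.1 (Best subset in hindsight).** *Let $S^\circ$ contain the $n$ pairs with the largest $x_i^\top Ty_i$. With probability at least $1-N^{-2}$,*
$$\mathcal R(S^\circ)\le C\omega^2,\qquad \max_{|S|\ge n}V(S)=c_\alpha+O(\kappa+\nu).$$

*Proof sketch.* ① For bilinear scores $x^\top By$ of high effective rank, the best subset average exceeds the population mean by about $c_\alpha\|B\|_F$. ② Truncation replaces $T$ by $PT$ for a projection $P$. This reduces the Frobenius norm quadratically in $\|T-PT\|_F$, which outweighs the possible gain up to $O(\omega^2)$. ③ Moving the subset's means also has a quadratic cost. The resulting gain from centering is quadratic too, but it carries the small factor $\kappa$.

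**Theorem 4.2 (Main).** *Each statement holds with probability at least $1-N^{-2}$.*

*(a) Simultaneously for all teachers and proxies,*
$$\mathcal R(S_{\rm vl})\le C\Big(\theta^2+\eta^2+\frac{r(d+\log N)}N\Big).$$

*(b) If the teacher and proxy are independent of the pool, then*
$$\big|\mathcal R(S_{\rm vl})-c_\alpha(1-\cos\theta)\big|\le C(\kappa+\|\bar T\|+\nu).$$

*(c) Let $S$, with $|S|\ge n$, be chosen using only the images, the latents and independent randomness. Then*
$$|\mathcal R(S)-c_\alpha|\le C(\kappa+\nu).$$

To compare (a) with (1), suppose $\|\bar G_v-G_v^*\|,\|\bar G_l-G_l^*\|\le\gamma\le1$. The triangle inequality gives $\theta\le\pi(3\gamma+4\|\bar\Sigma-\Sigma_{\rm target}\|_F/\|\Sigma_{\rm target}\|_F)$. Hence
$$\rho\Delta^\rho(S_{\rm vl})\le C\,\frac{\|\bar\Sigma-\Sigma_{\rm target}\|_F^2}{\|\Sigma_{\rm target}\|_F}+C\|\Sigma_{\rm target}\|_F\Big(\gamma^2+\eta^2+\frac{r(d+\log N)}N\Big).$$
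For flat spectra the remainder $\eta^2$ has order $r^{-2}$.

Part (c) covers both uniform sampling and $S_{\rm v}$ with any independent teacher and proxy. So the vision–language rule beats vision-only selection as soon as $\cos\theta>C(\kappa+\|\bar T\|+\nu)$, however accurate the vision teacher is.

We next show that the dependence on $\theta$ cannot be improved.

**Theorem 4.3 (Lower bound for all rules).** *Let two normalized targets $T_+,T_-$ make an angle $2\theta$, so that each is at angle $\theta$ from $\bar T\propto T_++T_-$. Define $\omega$ using $\kappa=\max\|T_\pm\|$. With probability at least $1-N^{-2}$, every subset with $|S|\ge n$ satisfies*
$$\max\{\mathcal R_{T_+}(S),\mathcal R_{T_-}(S)\}\ge c_\alpha(1-\cos\theta)-C\omega(\theta+\omega).$$

A learner who sees only the pool and $\bar T$ cannot tell which target is the true one. Such pairs exist for every $\theta\le\pi/4$ and even $r$, with $\kappa\le\sqrt{2/r}$. Take half of the diagonal entries equal to $(1\pm\tan\theta)/r$ and the rest equal to $(1\mp\tan\theta)/r$. These are realized by letting $z^v=z^l$ be a random signed basis vector. Thus (a) has the optimal order when $\theta\ge C\omega$, and $S_{\rm vl}$ attains the optimal constant when $\theta^2\gg\kappa+\nu$.

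**Theorem 4.4 (Removing the remainder).** *There is a constant $C_*=C_*(\alpha_0)$ with the following property. If $\sigma_r(T)\ge C_*\omega$, then with probability at least $1-N^{-2}$, simultaneously for all teachers and proxies,*
$$\mathcal R(S_{\rm rc})\le C\Big(\theta^2+\frac{r(d+\log N)}N\Big).$$

For flat spectra, $\sigma_r(T)\asymp r^{-1/2}$. The condition then holds once $r$ and $N/(r^2(d+\log N))$ exceed a constant.

The last result explains why we measure the teacher by $\theta$, and why Theorem 4.2(a) needs a remainder.

**Proposition 4.5.** *Let $N\to\infty$ with the model and $\alpha$ fixed. The following hold with probability tending to one.*

1. *For the exact teacher, $\epsilon_{v*l}\ge c_\alpha\sqrt r-C$. In contrast, every subset with $|S|\ge n$ has $\rho\Delta^\rho(S)\le C$.*
2. *For each case of (1) and all large $r$, there is an instance where the right side is at most $3/\sqrt{\alpha r}+o(1)$ and the left side is at least $c$.*
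3. *There is an instance with $\theta=0$, and an interval of ratios $\alpha$, for which $\mathcal R(S_{\rm vl})$ stays bounded away from zero.*

One step that fails in the proof of (1) is the noise estimate. It is derived for a fixed subset and then applied to subsets that depend on the noise.

## 5 Conclusion and Limitation

For targets of large effective rank, the regret of NormSim in the linear model is governed by one angle. It is quadratic in that angle, and its leading constant is optimal.

Our bounds are not informative when the effective rank is bounded or when $N\lesssim rd$. We do not claim that the terms $\eta^2$ and $\nu^2$ are sharp. At the noise level of this model, most of the gain from selection comes from selecting on the observation noise. The model therefore cannot explain the empirical advantage of vision-only scores reported in [1]. Our results do not question those experiments.

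## A Detailed Proofs

### A.1 Notation and standard facts

Rotate each modality so that $G_v^*=G_l^*=(I_r,0)^\top$. Write $x=a+g$ and $y=b+h$, where $a,b$ are the embedded latents and $g,h$ are the noises. Put $\Sigma=\mathbb Eab^\top$ and $\mathcal F=\sigma(a,b,h)$. Let $\Pi$ project onto the first $r$ coordinates. Then $\|\Sigma\|_*\le1$ and $\|\mathbb Ebb^\top\|_F\le\sqrt\lambda$. All subsets below have size at least $n$.

Besides the inequalities of Weyl, von Neumann and Bernstein, we use three standard facts [11, 12].

- **(F1)** A polynomial of degree at most two in standard Gaussians has $L^4$ norm at most three times its $L^2$ norm.
- **(F2)** Let $X_i$ be i.i.d., let $\varepsilon_i$ be independent signs, and let $\psi(X,\cdot)$ be 1-Lipschitz and vanish at $0$. By symmetrization and contraction, for $p\ge1$,
$$\Big\|\sup_f\Big|\sum_i\big[\psi(X_i,f(X_i))-\mathbb E\psi(X_i,f(X_i))\big]\Big|\Big\|_{L^p}\le4\Big\|\sup_f\Big|\sum_i\varepsilon_if(X_i)\Big|\Big\|_{L^p}.$$
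- **(F3)** An $m_1\times m_2$ standard Gaussian matrix has norm at most $\sqrt{m_1}+\sqrt{m_2}+\sqrt{8\log N}$ with probability at least $1-N^{-4}$.

Consider triples $\beta=(B,u,w)\in\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^d$, with Euclidean norm $|\beta|$. We identify $B$ with $(B,0,0)$, and the rank of $\beta$ means the rank of $B$. Define the norms
$$\|B\|_{(r)}^2=\sum_{j\le r}\sigma_j(B)^2,\qquad |\beta|_{(r)}^2=\|B\|_{(r)}^2+\|u\|^2+\|w\|^2 .$$
Then $|\beta|_{(r)}$ is the maximum of $\langle D,\beta\rangle$ over unit triples $D$ of rank at most $r$. If $D$ has rank at most $2r$, then $\langle D,\beta\rangle\le\sqrt2\,|D|\,|\beta|_{(r)}$.

Let $\Phi=(xy^\top-\Sigma,x,y)$, which has mean zero, and let $\Phi_S$ be its average over $S$. Given $(a,b)$, the second moments of $x^\top By$, $u^\top x$ and $w^\top y$ are at most $4\|B\|_F^2$, $2\|u\|^2$ and $2\|w\|^2$. With (F1) this gives
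$$\|\langle\beta,\Phi\rangle\|_{L^2}\le3|\beta|,\qquad\|\langle\beta,\Phi\rangle\|_{L^4}\le C|\beta|.\tag{2}$$

We use the variational formula for tail averages [9], which gives the support function of the zonoid region [10]. Set
$$J(\beta,t)=t+\frac1\alpha\mathbb E(\langle\beta,\Phi\rangle-t)_+,\qquad \hat J(\beta,t)=t+\frac1n\sum_{i=1}^N(\langle\beta,\Phi_i\rangle-t)_+ .$$
Then
$$\hat H(\beta):=\max_{|S|\ge n}\langle\beta,\Phi_S\rangle=\min_t\hat J(\beta,t),$$
and the maximum is attained by the top $n$ scores.

For $B\ne0$, the score $\langle\beta,\Phi\rangle$ is a nondegenerate Gaussian given $\mathcal F$, so it has a positive density. Let $t(\beta)$ be its upper $\alpha$-quantile, and put
$$m(\beta)=\mathbb E[\Phi\mid\langle\beta,\Phi\rangle>t(\beta)],\qquad H(\beta)=\langle\beta,m(\beta)\rangle=J(\beta,t(\beta)).$$
Set $t(0)=H(0)=0$. For all $\beta'$ and $t$ we have $\langle\beta',m(\beta)\rangle\le J(\beta',t)$. Hence $m(\beta)$ is a subgradient of the convex function $H=\min_tJ(\cdot,t)$. By (2), $|m(\beta)|\le3/\sqrt\alpha$ and $|t(\beta)|\le C|\beta|$.

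### A.2 Population estimates

**Lemma A.1.** *If $\|B\|_F\ge1/2$ and $\|B\|\le1/10$, then $\mathbb E\|By+u\|^{-20}\le C$ for every $u$.*

*Proof.* Let $q=\|By+u\|^2$. Conditioning on $b$ and using the concavity of the logarithm,
$$\mathbb Ee^{-\tau q}\le\prod_j(1+2\tau\sigma_j(B)^2)^{-1/2}\le(1+\tau/50)^{-25/2}.$$
Now use $q^{-10}=\frac1{9!}\int_0^\infty\tau^9e^{-\tau q}\,d\tau$. ∎

**Lemma A.2.** *If $\|B\|_F=1$ and $k=\|B\|$, then*
$$|t(B)-t_\alpha|\le Ck^2,\qquad|m(B)-c_\alpha B|\le Ck(k+\sqrt\lambda).$$

*Proof.* We may assume $k\le1/10$. Given $\mathcal F$, the score is $\mathcal N(\ell,q)$ with $\ell=a^\top By-\langle B,\Sigma\rangle$ and $q=\|By\|^2$. Since $\|B^\top B\|_F\le k$, (F1) gives
$$\mathbb E\ell=0,\qquad|\mathbb Eq-1|\le k^2,\qquad\|\ell\|_{L^4}+\|q-1\|_{L^4}\le Ck .$$
With $t=t(B)$, define
$$F_0(\ell,q)=\int_{(t-\ell)/\sqrt q}^\infty\varphi,\qquad F_1(\ell,q)=q^{-1/2}\varphi\big((t-\ell)/\sqrt q\big).$$
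On the segment from $(0,1)$ to $(\ell,q)$, their first and second derivatives are bounded by $C(1+q^{-5/2})$. This bound has $L^4$ norm at most $C$ by Lemma A.1. Taylor's theorem and Hölder's inequality give
$$\|F_i-F_i(0,1)\|_{L^2}\le Ck,\qquad|\mathbb EF_i-F_i(0,1)|\le Ck^2 .\tag{3}$$
Since $\mathbb EF_0=\alpha$ and $|t|\le C$, we get $t=t_\alpha+O(k^2)$. Hence $\mathbb EF_1=\varphi(t_\alpha)+O(k^2)$.

Let $D$ be a matrix with $\|D\|_F=1$. Integrating over $g$,
$$\alpha\langle D,m(B)\rangle=\mathbb E[(a^\top Dy-\langle D,\Sigma\rangle)F_0]+\mathbb E[\langle Dy,By\rangle F_1].$$
The factor multiplying $F_0$ has mean zero and variance at most $2\lambda$. By (3), the first term is $O(k\sqrt\lambda)$. Since $\|D^\top B\|_F\le k$, the factor multiplying $F_1$ has mean $\langle D,B\rangle+O(k\sqrt\lambda)$ and standard deviation $O(k)$. So the second term is $\varphi(t_\alpha)\langle D,B\rangle+O(k^2+k\sqrt\lambda)$.

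For a unit vector $u$, the same integration gives
$$\alpha\langle(0,u,0),m(B)\rangle=\mathbb E[u^\top a\,F_0]+\mathbb E[u^\top By\,F_1]=O(k\sqrt\lambda+k^2).$$
Here both factors have mean zero, with variances at most $\lambda$ and $2k^2$. The third component follows by exchanging the modalities. ∎

Call $\beta=(B,u,w)$ *regular* if $\|B\|_F=1$, $\|B\|\le1/20$ and $|\beta|\le2$.

**Lemma A.3.** *Let $\beta$ be regular and $t=t(\beta)$.*

1. *$J(\beta+D,t)\le H(\beta)+\langle D,m(\beta)\rangle+C|D|^2$ for every triple $D$.*
2. *$J(\beta,t+\tau)\ge H(\beta)+c\tau^2$ for $|\tau|\le1$.*
3. *$|m(\beta')-m(\beta)|\le C|\beta'-\beta|$ for every regular $\beta'$.*

*Proof.* (1) For $|D|\ge1/20$ this follows from (2). Otherwise, for $s\in[0,1]$ write
$$X_s=\langle\beta+sD,\Phi\rangle-t=\ell_s+p_s^\top g,\qquad f=\langle D,\Phi\rangle=\ell'+p'^\top g,$$
with $\mathcal F$-measurable coefficients. Lemma A.1 gives $\mathbb E\|p_s\|^{-2}\le C$ uniformly in $s$. In particular, $\int_0^1\|p_s\|^{-1}ds$ is almost surely finite, so the affine path $p_s$ avoids zero.

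The second derivative of $\mathbb E[(X_s)_+\mid\mathcal F]$ in $s$ equals the conditional density of $X_s$ at zero times $\mathbb E[f^2\mid\mathcal F,X_s=0]$. With $\xi=\ell_s/\|p_s\|$, it is at most
$$\frac{\varphi(\xi)}{\|p_s\|}\big(2\ell'^2+(2\xi^2+1)\|p'\|^2\big)\le\frac{C\,\mathbb E[f^2\mid\mathcal F]}{\|p_s\|}.$$
The expectation of the right side is at most $C|D|^2$, by Cauchy–Schwarz and (2). The first derivative at $s=0$ has expectation $\alpha\langle D,m(\beta)\rangle$. Taylor's theorem proves the claim.

(2) Apply Markov's inequality with (2) and Lemma A.1. With probability at least $1/2$, the conditional mean of the score is bounded by $C$ and its conditional variance lies in $[c,C]$. So the density of the score is at least $c$ on $[t-1,t+1]$. This density equals $\alpha\,\partial_t^2J$, and $\partial_tJ(\beta,t)=0$.

(3) Write $m=m(\beta)$ and $m'=m(\beta')$. Combine $\langle\beta+D,m'\rangle\le J(\beta+D,t)$ with part 1 and optimize over $D$. This gives
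$$c|m'-m|^2\le\langle\beta,m-m'\rangle\le\langle\beta-\beta',m-m'\rangle,$$
where the last step uses $\langle\beta',m-m'\rangle\le0$. ∎

### A.3 Estimates uniform over subsets

**Lemma A.4.** *Fix $(\beta,t)$. There is an event $\mathcal E(\beta,t)$ of probability at least $1-N^{-4}$ on which*
$$\big|(\hat J-J)(\beta+D,t+\tau)-(\hat J-J)(\beta,t)\big|\le C\nu(|D|+|\tau|+\nu)$$
*for all $D$ of rank at most $2r$ and all $\tau$ with $|D|+|\tau|\le N$.*

*Proof.* Let $W$ be the largest operator norm among the four components of $N^{-1}\sum_i\varepsilon_i(\Phi_i,1)$. By (F2), the supremum of the left side over $|D|+|\tau|\le R$ has $L^p$ norm at most $CR\sqrt r\,\|W\|_{L^p}$.

For unit vectors $u,w$, the variables $u^\top(xy^\top-\Sigma)w$, $u^\top x$ and $w^\top y$ have bounded subexponential norm. Apply Bernstein's inequality and a union bound over $1/4$-nets of the sphere, each of size at most $9^d$. This gives
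$$\|W\|_{L^p}\le C\Big(\sqrt{\frac{d+p}N}+\frac{d+p}N\Big).$$
Take $p=10\log N$. By Markov's inequality, the supremum is at most $CR\nu$ outside an event of probability $N^{-10}$. Finish with a union bound over the radii $R=2^j\nu\le2N$, $j\ge0$. ∎

We always work on $\mathcal E(0,0)$. There, $\langle D,\Phi_S\rangle\le\hat J(D,0)\le C$ for unit $D$ of rank at most $r$. Consequently
$$|\Phi_S|_{(r)}+\|\Gamma_S\|_{(r)}+|V(S)|\le C\quad\text{for all }S.\tag{4}$$
Lemma 4.1 and Theorems 4.2 and 4.3 are therefore trivial if $\kappa$ or $\nu$ exceeds a fixed constant. **From now on, both are assumed smaller than a sufficiently small constant.** In particular, $N$ is large. Each proof uses at most nine events of failure probability $N^{-4}$, so its total failure probability is at most $N^{-2}$.

Define
$$\operatorname{gap}_\beta(S)=\hat H(\beta)-\langle\beta,\Phi_S\rangle\ge0,\qquad e_\beta(S)=|\Phi_S-m(\beta)|_{(r)} .$$
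The next lemma is a sample version of the usual duality between smoothness and strong convexity.

**Lemma A.5.** *Fix a regular $\beta$. The following hold on $\mathcal E(\beta,t(\beta))$.*

1. *$\hat J(\beta,t(\beta))\le\hat H(\beta)+C\nu^2$.*
2. *$e_\beta(S)^2\le C(\operatorname{gap}_\beta(S)+\nu^2)$ for every $S$.*
3. *If $\beta'-\beta$ has rank at most $2r$ and $S$ is a top-$n$ set for $\beta'$, then*
$$\operatorname{gap}_\beta(S)+e_\beta(S)^2\le C(|\beta'-\beta|^2+\nu^2).$$

*Proof.* Write $t=t(\beta)$.

(1) By Lemmas A.3(2) and A.4, for $|\tau|\le1$,
$$\hat J(\beta,t+\tau)-\hat J(\beta,t)\ge c\tau^2-C\nu(|\tau|+\nu).$$
The right side is positive at $\tau=\pm1$, so by convexity the minimum over all $\tau$ lies in $[-1,1]$. On that interval the right side is at least $-C\nu^2$.

(2) Let $D$ have rank at most $r$ and $|D|\le1$. Part 1 and Lemmas A.3(1) and A.4 give
$$\langle\beta+D,\Phi_S\rangle\le\hat J(\beta+D,t)\le\hat H(\beta)+\langle D,m(\beta)\rangle+C_1|D|^2+C\nu^2 .$$
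Choose $D$ in a direction attaining $e_\beta(S)$, with length $e_\beta(S)/(2C_1)$. By (4), this length is at most one if $C_1$ is large. Rearranging proves the claim.

(3) Let $S'$ be a top-$n$ set for $\beta$. Part 2 gives $e_\beta(S')\le C\nu$. Since $S$ is optimal for $\beta'$,
$$\operatorname{gap}_\beta(S)\le\langle\beta-\beta',\Phi_{S'}-\Phi_S\rangle\le\sqrt2\,|\beta-\beta'|\,(e_\beta(S)+C\nu).$$
Combine this with part 2 and Young's inequality. ∎

We now also work on $\mathcal E(T,t(T))$. Applying Lemmas A.2 and A.5(2) to $S^\circ$ gives
$$\hat H(T)=c_\alpha+O(\omega).\tag{5}$$

### A.4 The best subset in hindsight

**Lemma A.6 (Truncation).** *Let $\Gamma_0$ have rank at most $r$, and suppose $T=\Gamma_0K_1=K_2\Gamma_0$ with $\|K_1\|,\|K_2\|\le L$. For any $\Gamma$, put $e=\|\Gamma-\Gamma_0\|_{(r)}$. Then*
$$|\langle T,\Gamma-[\Gamma]_r\rangle|\le2Le^2\min\{1,\,2Le/\sigma_r(T)\},$$
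*where the minimum is read as $1$ if $\sigma_r(T)=0$.*

*Proof.* Let $P,Q$ project onto the retained left and right singular spaces, and let $R=\Gamma-[\Gamma]_r$. Weyl's inequality gives $\|R\|_{(r)}\le e$. The matrix $P^\perp\Gamma_0=R-P^\perp(\Gamma-\Gamma_0)$ has rank at most $r$, so its Frobenius norm is at most $2e$. Hence $\|P^\perp T\|_F\le2Le$, and likewise $\|TQ^\perp\|_F\le2Le$. Since $R=P^\perp RQ^\perp$ and $T=\Pi T$,
$$|\langle T,R\rangle|\le\|P^\perp\Pi\|\,\|TQ^\perp\|_F\,\|R\|_{(r)} .$$
Finally, $\|P^\perp\Pi\|\le\min\{1,\|P^\perp T\|/\sigma_r(T)\}$. ∎

**Lemma A.7 (Changing the score).** *Let $B$ have rank at most $r$, with $\|B\|_F\le1$ and $\|B\|\le\kappa$. Put $\zeta=\|B-T\|_F$. Simultaneously for all such $B$,*
$$\hat H(B)\le\hat H(T)-c_\alpha(1-\|B\|_F)+C\omega(\zeta+\omega)+C\kappa\mathbf 1\{\zeta>4/5\}.$$

*Proof.* Suppose $\zeta\le4/5$. On the segment $B_s=T+s(B-T)$ we have $\|B_s\|_F\ge1/5$ and $\|B_s\|\le\kappa$. After rescaling, Lemma A.2 gives $m(B_s)=c_\alpha B_s/\|B_s\|_F+O(\eta)$. Hence
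$$H(B)-H(T)=\int_0^1\langle B-T,m(B_s)\rangle\,ds=c_\alpha(\|B\|_F-1)+O(\eta\zeta).$$
If $\zeta>4/5$, use Lemma A.2 in the form $H(M)=c_\alpha\|M\|_F+O(\|M\|)$, for $M=B$ and $M=T$. This gives the same identity with error $O(\kappa)$.

In both cases Lemma A.2 also gives $|t(B)-t(T)|\le C(\zeta+\eta)$. By Lemma A.4,
$$\hat H(B)\le\hat J(B,t(B))\le\hat J(T,t(T))+H(B)-H(T)+C\nu(\zeta+\omega).$$
Now apply Lemma A.5(1). ∎

**Lemma A.8.** *Let $U_T=\langle T,\Sigma\rangle+\hat H(T)$. Every $S$ satisfies*
$$V(S)\ge U_T-\operatorname{gap}_T(S)-C(e_T(S)^2+\eta^2),\tag{6}$$
$$V(S)\le U_T-c\,e_T(S)^2+C\omega^2.\tag{7}$$

*Proof.* Write $e=e_T(S)$. By Lemma A.2,
$$|\Phi_S-c_\alpha T|_{(r)}\le e+C\eta .\tag{8}$$
In particular, $\|\bar x_S\|,\|\bar y_S\|\le e+C\eta$. These means are also bounded by $C$, by (4). So $\Gamma_0=\Sigma+c_\alpha T$ satisfies $\|\Gamma_S-\Gamma_0\|_{(r)}\le C(e+\eta)$.

Both $\Sigma$ and $T$ are diagonal and nonnegative, so Lemma A.6 applies with $L=1/c_\alpha$. Together with the identity
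$$\langle T,\Gamma_S\rangle=U_T-\operatorname{gap}_T(S)-\bar x_S^\top T\bar y_S,$$
this proves (6).

For (7), write $[\Gamma_S]_r=P\Gamma_S$ with $P$ an orthogonal projection. Put
$$\zeta=\|P^\perp T\|_F,\qquad X=\hat H(T)-\langle PT,\Phi_S\rangle .$$
Since $V(S)=\langle PT,\Gamma_S\rangle$, we have
$$V(S)\le U_T-\langle P^\perp T,\Sigma\rangle-X+\kappa(e+C\eta)^2.\tag{9}$$
Here $\langle P^\perp T,\Sigma\rangle=\operatorname{Tr}(P^\perp T\Sigma)\ge0$, because $T\Sigma\succeq0$.

We bound $X$ from below in two ways. First, $1-\|PT\|_F=1-\sqrt{1-\zeta^2}\ge\zeta^2/2$. Lemma A.7 with $B=PT$, Young's inequality and the smallness of $\kappa$ give
$$X\ge c\zeta^2-C\omega^2 .\tag{10}$$
Second, $\langle P^\perp T,T\rangle\ge0$, so (8) gives
$$\operatorname{gap}_T(S)=X-\langle P^\perp T,\Phi_S\rangle\le X+\zeta(e+C\eta).$$
Lemma A.5(2) and Young's inequality then give $X\ge ce^2-C\zeta^2-C\omega^2$. Take a convex combination with (10), putting most of the weight on (10). This yields
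$$X\ge c(\zeta^2+e^2)-C\omega^2.\tag{11}$$
Insert this in (9). The term of order $\kappa e^2$ is absorbed because $\kappa$ is small. ∎

*Proof of Lemma 4.1.* We have $\operatorname{gap}_T(S^\circ)=0$ and $e_T(S^\circ)\le C\nu$. By (6) and (7), any best subset $S^\star$ satisfies
$$U_T-C\omega^2\le V(S^\circ)\le V(S^\star)\le U_T+C\omega^2,\qquad e_T(S^\star)\le C\omega.\tag{12}$$
Finish with (5), $|\langle T,\Sigma\rangle|\le\kappa$ and $\eta\le2\kappa$. ∎

**Remark A.9.** For arbitrary $\Sigma_{\rm train}$ and $\Sigma_{\rm target}\neq0$, Lemma A.8 holds with an extra error $C\|\Sigma\|_F^2\le C\lambda$. For (6), take $\Gamma_0=c_\alpha T$. For (7), use $|\langle P^\perp T,\Sigma\rangle|\le\zeta\|\Sigma\|_F$ in (9), and then (11). Thus Theorem 4.2(a) holds with $\eta^2+\lambda$ in place of $\eta^2$, with no diagonality or sign assumption.

### A.5 Proof of Theorem 4.2

**(a)** The matrix $\bar T-T$ has rank at most $2r$ and Frobenius norm at most $\theta$. By Lemma A.5(3),
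$$\operatorname{gap}_T(S_{\rm vl})+e_T(S_{\rm vl})^2\le C(\theta^2+\nu^2).$$
Apply (6) and (12). The events used do not involve $\bar T$, so the bound holds for all $\bar T$ at once.

**(b)** Condition on $\bar T$. By (4), we may assume it is regular. Work also on $\mathcal E(\bar T,t(\bar T))$. Lemmas A.2 and A.5(2), applied at $\bar T$, give
$$\Gamma:=\Gamma_{S_{\rm vl}}=c_\alpha\bar T+\Sigma+E,\qquad\|E\|_{(r)}\le C(\|\bar T\|+\nu).$$
Since $\bar T$ has rank at most $r$, Weyl's inequality gives $\sigma_{r+j}(\Gamma)\le\sigma_j(\Sigma+E)$. By von Neumann's inequality, both $|\langle T,\Gamma-[\Gamma]_r\rangle|$ and $|\langle T,\Sigma+E\rangle|$ are at most
$$\sum_{j\le r}\sigma_j(T)\sigma_j(\Sigma+E)\le\kappa\|\Sigma\|_*+\|E\|_{(r)} .$$
The last step uses that $M\mapsto\sum_j\sigma_j(T)\sigma_j(M)$ is a norm. Hence $V(S_{\rm vl})=c_\alpha\cos\theta+O(\kappa+\|\bar T\|+\nu)$. Lemma 4.1 completes the proof.

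**(c)** By Lemma 4.1, it suffices to show that $|V(S)|\le C(\kappa+\nu)$. Write $V(S)=\langle B,\Gamma_S\rangle$ with $B=PT$ as above. Decompose
$$\Gamma_S=\Sigma+\frac1{|S|}\sum_{i\in S}(x_ib_i^\top-\Sigma)-\bar x_S\bar b_S^\top+Z,\qquad Z=\frac1{|S|}\sum_{i\in S}(x_i-\bar x_S)h_i^\top .$$
The first and third terms contribute $O(\kappa)$, by (4).

For the second term, the proof of Lemma A.4 applies unchanged with $b$ in place of $y$. Use it at $(0,0)$ with $D=\pm B$. For every fixed $B$ with $\|B\|\le\kappa$, we have $\mathbb E\langle B,xb^\top-\Sigma\rangle^2\le2\kappa^2$. So this term contributes $O(\kappa+\nu)$, uniformly in $P$ and $S$.

For the last term, condition on $S$, the images and the latents. The columns of $Z$ are then i.i.d. centered Gaussians, with covariance at most $n^{-2}\sum_{i\le N}x_ix_i^\top$. By (F3) and $\|a_i\|=1$, this matrix has norm at most $C/N$. A second use of (F3) gives $\|Z\|\le C\nu/\sqrt r$. Hence $|\langle B,Z\rangle|\le C\nu$. ∎

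### A.6 Proof of Theorem 4.3

Both targets are diagonal and nonnegative, so $\theta\le\pi/4$. The matrix $\bar T=(T_++T_-)/(2\cos\theta)$ is also diagonal and nonnegative. It satisfies $\|\bar T\|_F=1$, $\|\bar T\|\le\sqrt2\kappa$ and $\|\bar T-T_\pm\|_F\le\theta<4/5$.

The estimates above remain valid when $\kappa$ is only an upper bound on $\|T\|$. We apply them to $T_+$, $T_-$ and $\bar T$ with the bound $\sqrt2\kappa$. Every $S$ satisfies $V_{T_+}(S)+V_{T_-}(S)=2\cos\theta\,V_{\bar T}(S)$. Use (12) for $T_\pm$ and (7) for $\bar T$. The terms containing $\Sigma$ cancel, leaving
$$\mathcal R_{T_+}(S)+\mathcal R_{T_-}(S)\ge\hat H(T_+)+\hat H(T_-)-2\cos\theta\,\hat H(\bar T)-C\omega^2 .$$
Lemma A.7 gives $\hat H(T_\pm)\ge\hat H(\bar T)-C\omega(\theta+\omega)$, and (5) gives $\hat H(\bar T)\ge c_\alpha-C\omega$. So the sum is at least $2c_\alpha(1-\cos\theta)-C\omega(\theta+\omega)$. ∎

### A.7 Proof of Theorem 4.4

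The hypothesis gives $\kappa\ge\sigma_r(T)\ge C_*(\kappa^2+\nu)$. Hence $\kappa,\nu\le1/C_*$, and both are small when $C_*$ is large.

**Step 1: a population center.** For $\mu=(\mu_x,\mu_y)$ with $\|\mu\|\le3/\sqrt\alpha$, the triple
$$\beta_\mu=(T,-T\mu_y,-T^\top\mu_x)$$
is regular. Map $\mu$ to the two vector components of $m(\beta_\mu)$. This map preserves the ball. By Lemma A.3(3), its Lipschitz constant is at most $C\kappa\le1/2$. By Lemma A.2, its value at zero has norm $O(\eta)$. It therefore has a fixed point $\mu$ with $\|\mu\|\le C\eta$.

Write $\beta_*=\beta_\mu$ and $m(\beta_*)=(M_*,\mu_x,\mu_y)$. Lemma A.3(3) gives $|m(\beta_*)-m(T)|\le C\eta$. Work also on $\mathcal E(\beta_*,t(\beta_*))$, and abbreviate $\operatorname{gap}_{\beta_*}$ and $e_{\beta_*}$ to $\operatorname{gap}_*$ and $e_*$.

**Step 2: an expansion without remainder.** Put $\Gamma_*=\Sigma+M_*-\mu_x\mu_y^\top$. The score for $\beta_*$ involves only the first $r$ coordinates of $x$ and $y$. The other coordinates are independent and centered, so $\Gamma_*$ is supported on the leading $r\times r$ block.

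On this block, $\Gamma_*=\Gamma_0+E$ with $\Gamma_0=\Sigma+c_\alpha T$ and
$$\|E\|\le C\eta\le c_\alpha\sigma_r(T)/2\le\sigma_r(\Gamma_0)/2 .$$
Thus $\Gamma_*^{-1}T=(I+\Gamma_0^{-1}E)^{-1}\Gamma_0^{-1}T$ has norm at most $2/c_\alpha$, and similarly so does $T\Gamma_*^{-1}$. Lemma A.6 therefore applies to $\Gamma_*$. Also, (4) gives $\|\Gamma_S-\Gamma_*\|_{(r)}\le Ce_*(S)$.

Let $U_*=\langle T,\Sigma\rangle+\mu_x^\top T\mu_y+\hat H(\beta_*)$. Direct expansion shows that
$$\langle T,\Gamma_S\rangle=U_*-\operatorname{gap}_*(S)-(\bar x_S-\mu_x)^\top T(\bar y_S-\mu_y).$$
Consequently, every $S$ satisfies
$$|V(S)-U_*+\operatorname{gap}_*(S)|\le\Big(\kappa+C\min\Big\{1,\frac{e_*(S)}{\sigma_r(T)}\Big\}\Big)e_*(S)^2 .\tag{13}$$

**Step 3: the best subset.** By (12) and Step 1, $e_*(S^\star)\le C\omega$. For $S^\star$, the right side of (13) is therefore at most $(C/C_*)\,e_*(S^\star)^2$. When $C_*$ is large, Lemma A.5(2) bounds this by $\operatorname{gap}_*(S^\star)+\nu^2$. Hence
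$$V(S^\star)\le U_*+\nu^2.$$

**Step 4: the iteration.** The set $S_{j+1}$ is a top-$n$ set for $\beta_j=(\bar T,-\bar T\bar y_{S_j},-\bar T^\top\bar x_{S_j})$. By (4),
$$|\beta_j-\beta_*|\le C\theta+\kappa\,e_*(S_j).$$
Lemma A.5(3) and the smallness of $\kappa$ give
$$\operatorname{gap}_*(S_{j+1})+e_*(S_{j+1})^2\le C(\theta^2+\nu^2)+\tfrac12e_*(S_j)^2 .$$
We have $e_*(S_0)\le C$ and $2^{-k}\le1/N\le\nu^2$. Therefore $\operatorname{gap}_*(S_{\rm rc})+e_*(S_{\rm rc})^2\le C(\theta^2+\nu^2)$. By (13), $V(S_{\rm rc})\ge U_*-C(\theta^2+\nu^2)$. Combine this with Step 3. None of the events used depends on $\bar T$. ∎

### A.8 Proof of Proposition 4.5

**(1)** The nuclear norm dominates the trace, so
$$\epsilon_{v*l}\ge\max_{|S|=n}\frac1n\sum_{i\in S}x_i^\top\Pi y_i-1\ge\sqrt r\,\hat H(\Pi/\sqrt r)-2 .$$
For large $r$, apply (5) to $\Pi/\sqrt r$. For bounded $r$ the claim is trivial. The bound on the regret follows from (4) and $\|\Sigma_{\rm target}\|_F\le1$.

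**(2)** Let $d=r$, $G_v^*=G_l^*=I$ and $\bar\Sigma=\Sigma_{\rm target}=k^{-1}\operatorname{diag}(I_k,0)$, where $k$ is a large constant.

We use the following observation. Let $Y_i$ be i.i.d. $r\times r$ matrices with $\mathbb E\langle D,Y\rangle^2\le v\|D\|_F^2$ for all $D$. Cauchy–Schwarz and the law of large numbers give
$$\max_{|S|=n}\Big\|\frac1n\sum_{i\in S}Y_i\Big\|_*\le\sqrt{rv/\alpha}+o(1).\tag{14}$$

*Vision only.* Let $z^v=z^l=z$ be uniform on $\{\pm r^{-1/2}\}^r$, and take $\bar G_v=(r+1)^{-1/2}I$. Both $z$ and $\bar z=\bar G_v^\top x$ have independent symmetric coordinates, with variance $1/r$ and fourth moment at most $3/r^2$. So (14) applies to $zz^\top-I/r$ and to $\bar z\bar z^\top-I/r$, with $v=2/r^2$. This gives $\epsilon_v\le\sqrt{8/(\alpha r)}+o(1)$. The other terms of (1) are zero or $o(1)$. However, Theorem 4.2(c) gives $\rho\Delta^\rho(S_{\rm v})\ge c_\alpha/(2\sqrt k)$.

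*Vision and language.* Let $z^v,z^l$ be independent and uniform on the same cube, and take $\bar G_v=-\bar G_l=I/r$. Apply (14) to $z^vz^{l\top}$ with $v=r^{-2}$, and to $r^{-2}xy^\top$ with $v=4r^{-4}$. This gives $\epsilon_{v*l}\le3/\sqrt{\alpha r}+o(1)$. Here $\theta=\pi$, so Theorem 4.2(b) gives $\rho\Delta^\rho(S_{\rm vl})\ge c_\alpha/\sqrt k$.

**(3)** Let $d=r=2$ and $T=\bar T=\operatorname{diag}(1,0)$. Let $z^v=z^l$ be uniform on the three points $(1,0)$ and $(-\frac12,\pm\frac{\sqrt3}2)$. Write $X,Y$ for the first coordinates of $x,y$. Then $V(S)$ is the sample covariance of $X$ and $Y$ on $S$.

We have
$$\int\mathbb E[X\mathbf 1\{XY>t\}]\,dt=\operatorname{Cov}(X,XY)=\tfrac14 .$$
The integrand is continuous. So for an interval of ratios $\alpha$, the event $A=\{XY>t\}$ of probability $\alpha$ satisfies $\mu:=\mathbb E[X\mid A]=\mathbb E[Y\mid A]\ne0$. The value $V(S_{\rm vl})$ converges to $\operatorname{Cov}(X,Y\mid A)$.

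Let $f=(X-\mu)(Y-\mu)$, and let $A'=\{f>t'\}$ have probability $\alpha$. The boundaries of $A$ and $A'$ are conics with different centers, and $(X,Y)$ has a positive density. So the two events differ with positive probability, and
$$\delta=\mathbb E[f\mid A']-\mathbb E[f\mid A]>0 .$$
Keep each pair independently with probability $(1-s)\mathbf 1_A+s\mathbf 1_{A'}$, and adjust $o(N)$ pairs to reach size $n$. The value of this subset converges to $\operatorname{Cov}(X,Y\mid A)+s\delta+O(s^2)$. For small $s>0$, this is strictly larger than the limit of $V(S_{\rm vl})$. ∎
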